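\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newcommand{\bn}{\mathbf{n}}
\newcommand{\Ent}[1]{\overline{\Gamma}^*_{#1}}
\newcommand{\Lin}[1]{\overline{\Gamma}^q_{#1}}
\newcommand{\Av}{\overline{\Phi}^*_{\bn}}
\newcommand{\Avq}{\overline{\Phi}^q_{\bn}}
\newcommand{\Avs}{\Phi_{\bn}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\cm}{\,|\,}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Average Entropy Functions of Three Large Classes Encode Every Closed Entropy Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging joint entropies over all subsets of equal size gives a region
described by Shannon-type inequalities, and it has been suggested that
finer averages might stay tractable. We show that averaging within three
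large classes of variables is already as hard as not averaging. For every
$m$, the closed entropy region of $m$ variables is an exact linear section
of the three-class region, provided that the classes are large enough.
Every rational linear inequality for the former region is equivalent to a
computable one for the latter. Both statements also hold for linear codes
over each finite field. With a recent undecidability theorem, it follows
that the inequalities for three-class averages are undecidable for fixed,
sufficiently large classes. The section consists of concave functions.
For two classes, in contrast, we show that every concave function obeying
the Shannon-type inequalities lies in the closed cone generated by linear
codes.
\end{abstract}

\section{Introduction}
Write $[n]=\{1,\ldots,n\}$. The entropy function of $n$ finite-valued
random variables lists the joint entropies $H_\alpha$ of the non-empty
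subsets $\alpha\subseteq[n]$. The closure $\Ent{n}$ of the set of these
vectors is a convex cone \cite{ZY97}, whose members are called almost
entropic. It lies in the cone $\Gamma_n$ of polymatroids, defined by
$H_\emptyset=0$ and the Shannon-type inequalities
\begin{gather*}
H_\alpha\le H_\beta,\quad \alpha\subseteq\beta,\\
H_\alpha+H_\beta\ge H_{\alpha\cup\beta}+H_{\alpha\cap\beta}.
\end{gather*}
It contains the closed cone $\Lin{n}$ generated by linear codes, that is,
by the rank functions of $n$ subspaces over $\GF(q)$. For $n\ge4$ we have
$\Ent{n}\ne\Gamma_n$ \cite{ZY98}, and $\Ent{n}$ is not polyhedral
\cite{M07}. Recent work shows that its membership problem is undecidable
as $n$ varies \cite{Y25}. For some fixed $n$ it is not semialgebraic
\cite{RS26,C26b}, and its valid linear inequalities are undecidable
\cite[Thm.~2]{C26a}.

Chen, He, Jiang and Wang \cite{CHJW09} found that the difficulty
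disappears when $H_\alpha$ is averaged over all $\alpha$ of the same size,
as in Han's inequalities \cite{H78}. The three cones then have the same
image, which is generated by Reed-Solomon codes. They suggested that a
less drastic average might be a tractable tool for networks with symmetry.
The natural candidate averages within classes of interchangeable
variables.

\begin{definition}
Split $[n]$ into $d$ classes of sizes $\bn=(n_1,\ldots,n_d)$. The average
of a vector $(H_\alpha)$ is the function $f$ on the grid
$\prod_i\{0,\ldots,n_i\}$ whose value $f(k_1,\ldots,k_d)$ is the mean of
$H_\alpha$ over all $\alpha$ with $k_i$ elements in the $i$-th class.
Averaging maps $\Lin{n}$, $\Ent{n}$ and $\Gamma_n$ onto cones
\[
\Avq\subseteq\Av\subseteq\Avs .
\]
The concave envelope $\hat f$ is the pointwise minimum, on the grid, of
the affine functions majorizing $f$. We call $f$ concave if $\hat f=f$.
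\end{definition}

The unaveraged cones are convex and invariant under permutations. Hence
$f$ lies in an averaged cone exactly when the class-symmetric vector with
average $f$ lies in the corresponding unaveraged cone. In particular, the
averaged cones are closed.

Chen and Yeung \cite{CY16} proved that, for $n\ge4$, the equality
$\Av=\Avs$ holds only for one class, or for two classes of which one is a
singleton. Other symmetry groups of small degree were treated in
\cite{ACW16,LLC24}. These results locate the first non-Shannon
inequalities, but leave open how complicated the averaged region is. The
hardness results above apply directly only when there are many classes,
since singleton classes leave the region unchanged. With three classes the
dimension is at most cubic in $n$, and one might hope for a manageable
description. Our main result rules this out.

\vspace{2mm}
\begin{theorem}\label{thm:three}
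Let $m\ge2$, $\ell=m2^{m-1}$ and $\bn=(n_1,n_2,n_3)$ with every
$n_i\ge4^{2\ell+2}$. There is an explicit injective linear map $\Xi$, with
integer coefficients, from $\mathbb{R}^{2^m-1}$ to the functions on the
grid, with the following properties.
\begin{itemize}
\item[(a)] $h\in\Ent{m}$ if and only if $\Xi h\in\Av$.
\item[(b)] From a rational linear form $\psi$ on $\mathbb{R}^{2^m-1}$ one
can compute a rational linear form $\tilde\psi$ such that $\psi\ge0$ on
$\Ent{m}$ if and only if $\tilde\psi\ge0$ on $\Av$.
\item[(c)] $\Xi h$ is concave for every $h\in\Ent{m}$.
\end{itemize}
For every prime power $q$, (a) and (b) also hold with $\Lin{m}$ and $\Avq$
in place of $\Ent{m}$ and $\Av$.
\end{theorem}
\vspace{2mm}

\begin{corollary}\label{cor}
For each fixed $\bn=(n_1,n_2,n_3)$ with all $n_i$ sufficiently large,
$\Av$ is not semialgebraic, and no algorithm decides whether an integer
linear form is nonnegative on it. Moreover, $\Avs$ contains a concave
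function outside $\Av$.
\end{corollary}
\vspace{2mm}

With one class, every member of $\Avs$ is concave. The theorem of
\cite{CHJW09} can therefore be read as a statement about concave
functions, and in that form it extends to two classes. By
Corollary~\ref{cor}, it does not extend to three.

\vspace{2mm}
\begin{theorem}\label{thm:two}
Let $\bn=(n_1,n_2)$ be arbitrary. If $f\in\Avs$, then $\hat f\in\Avq$ for
every prime power $q$. In particular, a concave $f$ lies in $\Av$ if and
only if it satisfies the Shannon-type inequalities.
\end{theorem}
\vspace{2mm}

The next two sections prove these results. The first proof uses threshold
and ramp secret sharing \cite{S79,BM84}, arranged along staircases as for
bipartite access structures \cite{CMP21}. It also uses the extraction of
common information from \cite{MMRV02} and the tightening of polymatroids
from \cite{MC16}.

\section{Proof of Theorem \ref{thm:three}}
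Call the variables of the three classes $X_i$, $Y_j$ and $Z_k$. Write
$X_I=(X_i)_{i\in I}$, and write $X$ for the whole first class.

We first build a code in which the $X_i$ hold evaluations of independent
polynomials, and the other two classes reveal chosen parts of those
polynomials. The vector $h$ appears in the entropy of $X_1$ given the
polynomials. We then show that every almost entropic vector with the same
averages contains variables that behave like the polynomials, and we
recover $h$ from them.

\subsection{The map $\Xi$}
List the non-empty subsets of $[m]$ one after another, starting with
$1,\ldots,m$. This gives a word $\omega_1\ldots\omega_\ell$ in which every
letter occurs at least twice. For $S\subseteq[\ell]$ put
$\omega(S)=\{\omega_t:t\in S\}$. Listing the non-empty subsets of $[\ell]$
in the same way gives a word $\nu_1\ldots\nu_L$, where
$L=\ell2^{\ell-1}$. The interval of positions at which a subset is listed
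is its \emph{block}. Put $r=\ell+1$ and
\[
s_t=4^t,\qquad e_t=4^{2r-t},\qquad t\in[r].
\]
Thus $s_1<\cdots<s_r=e_r<\cdots<e_1$, and $3e_1\le n_1$.

Let $W_1,\ldots,W_m$ have entropy function $h$, each taking values in a
nonzero finite vector space $\mathbb{A}$ over $\GF(q)$. Take independent
copies $W^{(1)},\ldots,W^{(n_1)}$ of this random vector. Put $D=\ell n$
and identify $\mathbb{A}^D$ with an extension field $\mathbb{F}$ of
$\GF(q)$. Then $|\mathbb{F}|>n$. Write
\[
u=\log|\mathbb{A}|,\qquad w=\log|\mathbb{F}|=Du.
\]

For $t\in[r]$, let $p_t$ be a uniform polynomial over $\mathbb{F}$ of
degree less than $e_t$. These polynomials are independent of each other
and of the $W^{(i)}$. For $t\le\ell$, the \emph{key} $\kappa_t$ consists
of the coefficients of $p_t$ of degree at least $s_t$.

The constant terms lie in $\mathbb{A}^D$. For $t\in[\ell]$ and
$i\in[n_1]$, choose distinct coordinates $\rho_{t,i}$ of $p_t(0)$ and
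distinct coordinates $\rho'_{t,i}$ of $p_r(0)$. With distinct nonzero
$\xi_i\in\mathbb{F}$, define
\[
X_i=\Bigl(\bigl(p_t(\xi_i)\bigr)_{t\in[r]},\
\bigl(W^{(i)}_{\omega_t}+\rho_{t,i}+\rho'_{t,i}\bigr)_{t\in[\ell]}\Bigr).
\]

Next let $\theta_k$ and $\theta'_t$ be independent uniform pads of the
appropriate lengths. For $k\in[L]$ and $t\in[\ell]$ define the secrets
\begin{align*}
A_k&=\theta_k, & B_{L+1-k}&=\kappa_{\nu_k}-\theta_k,\\
A_{L+1}&=p_r,\\
A_{L+1+t}&=\theta'_t, & B_{L+r-t}&=p_t-\theta'_t,\\
A_{L+2r-t}&=p_t, & B_{L+r}&=(p_1,\ldots,p_\ell).
\end{align*}
All later $A_y$ and $B_z$ are empty. Share each symbol of $A_y$ among the
$Y_j$ by Shamir's scheme with threshold $y$, and each symbol of $B_z$ among
the $Z_k$ with threshold $z$. All these schemes use independent
randomness.

We call $K(y,z)=(Y_{[y]},Z_{[z]})$ a \emph{context}. In a scheme with
threshold $y$, the first $y-1$ shares are uniform and independent of the
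secret. Given these, the next share is equivalent to the secret, and later
shares add nothing. So $K(y,z)$ is equivalent to the secrets
$A_1,\ldots,A_y,B_1,\ldots,B_z$ together with independent noise from each
class. In particular
\begin{equation}\label{eq:context}
H(K(y,z))=w\,\chi(y,z),
\end{equation}
where the integer $\chi(y,z)$ counts independent symbols and does not
depend on $W$ or $\mathbb{F}$.

About the polynomials, a context reveals exactly the coefficients of each
$p_t$ of degree at least $\tau_t$, for some $\tau_t\in\{e_t,s_t,0\}$. We
call the $\tau_t$ its \emph{thresholds}. Table~\ref{tab} lists the
contexts that we need.

\begin{table}[t]
\caption{Contexts and their thresholds. Here $1\le j\le k\le L$,
$1\le a\le b+1\le r$ and $t\in[\ell]$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Name & $(y,z)$ & Thresholds & Others\\
\hline
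$\emptyset$ & $(0,0)$ & & $e_i$\\
$Q_{j,k}$ & $(k,L+1-j)$ & $s_i$ for $i\in\{\nu_j,\ldots,\nu_k\}$ & $e_i$\\
$T$ & $(L,L)$ & & $s_i$\\
$T^+$ & $(L+1,L)$ & $0$ for $i=r$ & $s_i$\\
$T^*$ & $(L,L+r)$ & $0$ for $i\le\ell$ & $s_r$\\
$R_{a,b}$ & $(L+1+b,L+r-a)$ & $0$ for $a\le i\le b$, $i=r$ & $s_i$\\
$G_t$ & $(L+2r-t,0)$ & $0$ for $i\ge t$ & $e_i$\\
$G_r$ & $(L+1,0)$ & $0$ for $i=r$ & $e_i$\\
\hline
\end{tabular}
\end{table}

Fix a context $K$ and a set $I$ of size $x$, and put
\[
\Sigma(K,x)=\{t\in[r]:\tau_t\le x\}.
\]
For $t\in\Sigma(K,x)$, the $x$ evaluations of $p_t$ and $K$ determine
$p_t$. For other $t$, the evaluations are uniform and independent of
$p_t(0)$ given $K$. Consequently
\begin{equation}\label{eq:profile}
H(X_I\cm K)=w\sum_{t=1}^r\min(x,\tau_t)+x\,\eta\bigl(\Sigma(K,x)\bigr),
\end{equation}
where, for $S\subseteq[\ell]$,
\[
\eta(S)=\ell u,\qquad
\eta(S\cup\{r\})=(\ell-|S|)u+h(\omega(S)).
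\]
The same formulas hold for any $y$ of the $Y_j$ and any $z$ of the $Z_k$.
So the average entropy function $f^0(x,y,z)$ of the code is the sum of
\eqref{eq:context} and \eqref{eq:profile}, which is linear in $(u,h)$.

For an arbitrary $h\in\mathbb{R}^{2^m-1}$, define $f^0$ by these formulas
with $u=h([m])$ and $w=Du$. Put $\lambda=f^0(n_1,n_2,n_3)$ and
\[
\Xi h=f^0+\lambda\bigl(y(2n_2-y)+z(2n_3-z)\bigr).
\]
The map $\Xi$ is linear with integer coefficients. It is injective,
because $H(X_1)=(rD+\ell)u$ determines $u$, and the values
$H(X_1\cm R_{a,b})$ then determine $h$.

\subsection{Achievability and concavity}
Let $h\ne0$ be a rank function over $\GF(q)$, and take logarithms to base
$q$. We can realize $h$ by linear functions $W_j$ of a uniform vector,
with values in a space $\mathbb{A}$ of dimension $h([m])$. The whole code
is then $\GF(q)$-linear, so $f^0\in\Avq$.

Now let $h$ be an entropy function and let $\varepsilon>0$. Take $N$
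independent repetitions, and replace the $N$ values of each variable by
their index in its typical set, or by a dummy symbol. For large $N$, this
gives variables with entropy function $Nh+o(N)$ and values in a binary
space with $u=\lceil N(h([m])+\varepsilon)\rceil$. Build the code from
them, divide by $N$, and let $N\to\infty$ and $\varepsilon\to0$. We obtain
$f^0\in\Av$.

The function $y(2n_2-y)$ is a nonnegative combination of the functions
$\min(y,k)$, so it is realized by Reed-Solomon codes on the second class.
The same applies to the third class. By linearity and continuity,
\begin{equation}\label{eq:ach}
\Xi(\Ent{m})\subseteq\Av,\qquad \Xi(\Lin{m})\subseteq\Avq .
\end{equation}

For (c), let $h\in\Ent{m}$. Then $0\le f^0\le\lambda$, and $f^0$ is
concave in $x$. Fix a grid point $(x_0,y_0,z_0)$. Add an affine majorant
of $f^0(\cdot,y_0,z_0)$ that is exact at $x_0$ to the tangent plane of the
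quadratic term at $(y_0,z_0)$. At every other $(y,z)$, that plane exceeds
the quadratic term by at least $\lambda$. The sum therefore majorizes
$\Xi h$, with equality at the chosen point.

\subsection{Auxiliary variables}
We use entropy notation for arbitrary polymatroids, and write
$V\preceq V'$ for $H(V\cm V')=0$. The Shannon-type inequalities give the
rule
\begin{equation}\label{eq:rule}
\begin{gathered}
V\preceq(K,A),\quad V\preceq(K,B),\quad I(A;B\cm K)=0\\
\Longrightarrow\quad V\preceq K.
\end{gathered}
\end{equation}
We need two published facts.

\emph{Fact 1} (the Ahlswede--K\"orner lemma \cite[Lemma~5]{MMRV02}; see
also \cite[Lemma~6]{MC16}). Let $V_1,\ldots,V_k,V$ be sets of elements of
an almost entropic polymatroid. It has an almost entropic extension by an
element $C$ such that $C\preceq V_{[k]}$ and $H(V_J\cm C)=H(V_J\cm V)$ for
all $J\subseteq[k]$.

\emph{Fact 2} \cite[Lemma~1 and Thm.~1]{MC16}. Conditioning on a set of
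elements preserves almost entropic polymatroids. If $g$ is almost entropic
on $[\ell]$, then so is its tight part
\[
g^{\rm ti}(S)=g(S)-\sum_{t\in S}\bigl(g([\ell])-g([\ell]\setminus\{t\})\bigr).
\]

Both facts also hold for rank functions over $\GF(q)$, and hence for the
closed cone they generate. For Fact~1, let $C$ be the intersection of the
spans of $V_{[k]}$ and $V$. Conditioning is a quotient, and tightening
intersects each subspace with the sum of the others.

For every context $K$ and every $s\in\{4,4^2,\ldots,e_1\}$, fix disjoint
$s$-sets $I,J,J'\subseteq[n_1]$. Introduce an element $C(K,s)$ subject to
the equations of Fact~1 for
\[
(V_1,V_2,V_3)=(K,X_I,X_J),\qquad V=(K,X_{J'}).
\]
Let $\mathcal{P}$ be the set of polymatroids on the enlarged ground set
that satisfy these equations and are class-symmetric on the original
elements. This is a rational polyhedral cone. By the \emph{profile} of a
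member we mean the average of its restriction to the original elements.
By Fact~1, every $f\in\Av$ is the profile of an almost entropic member of
$\mathcal{P}$.

Throughout the rest of this subsection and the next, $H\in\mathcal{P}$ has
profile $\Xi h$ for some $h\in\mathbb{R}^{2^m-1}$. We use only
Shannon-type inequalities for $H$.

Formula \eqref{eq:profile} holds for $H$, since the quadratic term of
$\Xi h$ cancels. In particular,
\begin{equation}\label{eq:same}
I(X;K'\cm K)=0
\end{equation}
whenever $K\subseteq K'$ are contexts with the same thresholds. We also
have, for $t\in[\ell]$ and $z\le z'$,
\begin{gather}
I(R_{1,t};R_{t,\ell}\cm R_{t,t})=0,\label{eq:d1}\\
I(R_{1,t-1};R_{t,t}\cm R_{t,t-1})=0,\label{eq:d2}\\
I\bigl(K(L+1,z);K(L,z')\cm K(L,z)\bigr)=0.\label{eq:d3}
\end{gather}
To see this, note that the quadratic term cancels again, so each left side
is $w$ times an integer that can be computed in the code. In
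\eqref{eq:d1}, the two contexts add $p_1,\ldots,p_{t-1}$ and
$p_{t+1},\ldots,p_\ell$ to the condition, apart from independent noise. In
\eqref{eq:d2} they add $p_1,\ldots,p_{t-1}$ and $p_t$. In \eqref{eq:d3}
the first context adds $p_r$, which is independent of the second context.
So all three integers vanish.

Every threshold is zero or a power of $4$. Thus \eqref{eq:profile} equals
$\gamma+\sigma x$ for $s\le x\le3s$, where, with $\Sigma=\Sigma(K,s)$,
\begin{equation}\label{eq:gs}
\gamma=w\sum_{t\in\Sigma}\tau_t,\qquad
\sigma=w(r-|\Sigma|)+\eta(\Sigma).
\end{equation}

\begin{lemma}\label{lem:core}
The element $C=C(K,s)$ has the following properties.
\begin{itemize}
\item[(i)] $K\preceq C\preceq(K,X_P)$ for every $s$-set $P$. Also
$H(C\cm K)=\gamma$, and $H(X_P\cm C)=\sigma|P|$ whenever $|P|\le3s$.
\item[(ii)] If $K'\supseteq K$ is a context with no threshold in $[1,s]$,
then $C\preceq K'$.
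\item[(iii)] If $K\subseteq K'$ and $s\le s'$, then $C\preceq C(K',s')$.
\item[(iv)] If $K\preceq V\preceq C$ and $H(X_i\cm V)\le\sigma$ for all
$i$, then $C\preceq V$.
\end{itemize}
\end{lemma}

\emph{Proof.} The defining equations give $K\preceq C$ and
\begin{align*}
H(C\cm K)&=I(X_I,X_J;X_{J'}\cm K)=\gamma,\\
H(C\cm K,X_I)&=I(X_J;X_{J'}\cm K,X_I)=0.
\end{align*}
Likewise $C\preceq(K,X_J)$. For any $s$-set $P$ we have
$I(X_I;X_J\cm K,X_P)=0$, since the four sets involved have sizes in
$[s,3s]$. Rule \eqref{eq:rule} gives $C\preceq(K,X_P)$.

Hence $H(X_P\cm C)=\sigma|P|$ for $s\le|P|\le3s$. In particular, two
disjoint $s$-sets are independent given $C$. If $|P|<s$, enlarge $P$ to an
$s$-set and choose an $s$-set $P'$ disjoint from the enlargement. Then
$H(X_P\cm C)=H(X_P\cm C,X_{P'})=\sigma|P|$. This proves (i).

Let $V=K'$ in case (ii) and $V=C(K',s')$ in case (iii). By
\eqref{eq:profile} and (i), respectively, $H(X_P\cm V)$ is proportional to
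$|P|$ for $|P|\le2s$. So $I(X_I;X_J\cm V)=0$, and \eqref{eq:rule} applies.

In case (iv) we have $C\preceq(V,X_I)$. Therefore
$H(C\cm V)=H(X_I\cm V)-H(X_I\cm C)\le s\sigma-s\sigma=0$.
\hfill$\blacksquare$

\subsection{Recovering $h$}
For $k\in[L]$ put $M_k=C(Q_{k,k},s_{\nu_k})$. For $S\subseteq[\ell]$, let
$U_S$ be the set of all $M_k$ with $\nu_k\in S$, and write
$U_t=U_{\{t\}}$. Define
\[
g(S)=H(U_S\cm T^+,X_1),\qquad S\subseteq[\ell],
\]
and let $\pi(H)$ be the restriction of $g^{\rm ti}$ to the subsets of
$[m]$. These formulas define a linear map $\pi$ on all of $\mathcal{P}$.

\begin{lemma}\label{lem:main}
If $H\in\mathcal{P}$ has profile $\Xi h$, then $\pi(H)=h$.
\end{lemma}

\emph{Proof.} Items (i)--(iv) refer to Lemma~\ref{lem:core}. Put
$E_t=C(\emptyset,e_t)$ for $t\in[r]$. By (i) and (ii),
\begin{equation}\label{eq:E}
E_t\preceq X,\qquad E_t\preceq G_t.
\end{equation}

\emph{Step 1: $U_t\preceq R_{t,t}$.} Let $\nu_k=t$ and $Q=Q_{k,k}$. The
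nonzero thresholds of $R_{1,t}$ exceed $s_t$, so $M_k\preceq R_{1,t}$ by
(ii).

Both $\Sigma(Q,e_t)$ and $\Sigma(\emptyset,e_t)$ equal $\{t,\ldots,r\}$.
So $C(Q,e_t)$ and $E_t$ have the same slope $\sigma$ in \eqref{eq:gs}. By
(iii), $(Q,E_t)\preceq C(Q,e_t)$. Now (iii) and (iv) give
\[
M_k\preceq C(Q,e_t)\preceq(Q,E_t).
\]
The context $(G_t,R_{t,\ell})=K(L+2r-t,L+r-t)$ has the same thresholds as
$R_{t,\ell}$. Hence \eqref{eq:rule}, \eqref{eq:same} and \eqref{eq:E} give
$E_t\preceq R_{t,\ell}$, and so $M_k\preceq R_{t,\ell}$. Finally,
\eqref{eq:d1} and \eqref{eq:rule} give $M_k\preceq R_{t,t}$.

\emph{Step 2: the $U_t$ are independent given $T^+$, and also given $T$.}
We have $U_t\preceq(T,X)$, and $R_{t,t-1}$ has the same thresholds as
$T^+$. By Step~1, \eqref{eq:same} and \eqref{eq:d2},
\begin{align*}
I(U_t;U_{[t-1]}\cm T^+)&\le I(X;R_{t,t-1}\cm T^+)\\
&\quad+I(R_{t,t};R_{1,t-1}\cm R_{t,t-1})=0.
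\end{align*}
Let $C_0=C(T,s_\ell)$. By (iii) and (ii),
$U_{[\ell]}\preceq C_0\preceq T^*$. By \eqref{eq:d3},
$I(T^+;T^*\cm T)=0$. Thus $H(U_S\cm T)=H(U_S\cm T^+)$ for every $S$, and
the claim follows.

\emph{Step 3: any one member of $U_t$ determines $U_t$ given $T$.} For
each $t\in[\ell]$ choose a member $M^t$ of $U_t$. Put
$\sigma_0=rw+\ell u$. By \eqref{eq:profile}, \eqref{eq:gs} and (i),
$H(X_i\cm T)=\sigma_0$ and
\begin{align*}
H(X_i\cm M^t)&=\sigma_0-w, & H(M^t\cm T)&\le ws_t,\\
H(X_i\cm C_0)&=\sigma_0-\ell w, &
H(C_0\cm T)&=w\textstyle\sum_{t\le\ell}s_t.
\end{align*}
Since the $M^t$ are independent given $T$,
\[
I(X_i;M^1,\ldots,M^\ell\cm T)\ge\sum_tI(X_i;M^t\cm T)\ge\ell w.
\]
So (iv) gives $C_0\preceq(T,M^1,\ldots,M^\ell)$. Therefore
\[
H(C_0\cm T)\le\sum_tH(M^t\cm T)\le\sum_tH(U_t\cm T)\le H(C_0\cm T),
\]
where the last inequality uses Step~2. Equality holds throughout. It
follows that $U_t\preceq(T,M^t)$ and
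\begin{equation}\label{eq:US}
H(U_S\cm T^+)=w\sum_{t\in S}s_t.
\end{equation}

\emph{Step 4: an upper bound for every $S$.} Put
\[
\sigma_S=(\ell-|S|)(w+u)+h(\omega(S)).
\]
By \eqref{eq:profile}, $H(X_1\cm T^+)=\sigma_\emptyset$. Let
$S\ne\emptyset$ have block $[j,k]$ in the word $\nu$. Put $Q=Q_{j,k}$ and
$C_S=C(Q,s_r)$. Then $\Sigma(Q,s_r)=S\cup\{r\}$, so
\[
H(X_1\cm C_S)=\sigma_S,\qquad
H(C_S\cm Q)=ws_r+w\sum_{t\in S}s_t.
\]
By (iii), $C_S$ determines $E_r$ and $M_j,\ldots,M_k$. Step~3 then gives
$U_S\preceq(T,C_S)$.

We have $H(E_r)=ws_r$ and $E_r\preceq G_r\subseteq T^+$. Moreover, by
\eqref{eq:E}, \eqref{eq:same} and \eqref{eq:d3},
\[
I(E_r;T)\le I(X;K(L,0))+I(G_r;T\cm K(L,0))=0.
\]
Since $Q\subseteq T$, we get $H(E_r\cm Q)=ws_r$. Using \eqref{eq:US},
\[
H(C_S\cm T^+)\le H(C_S\cm Q,E_r)=H(U_S\cm T^+).
\]
Together with $U_S\preceq(T^+,C_S)$, this shows that
$C_S\preceq(T^+,U_S)$. Hence
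\begin{equation}\label{eq:upper}
H(X_1\cm T^+,U_S)\le\sigma_S.
\end{equation}

\emph{Step 5: equality for intervals.} If $S=\{a,\ldots,b\}$, then
$(T^+,U_S)\preceq R_{a,b}$ by Step~1. Also $H(X_1\cm R_{a,b})=\sigma_S$ by
\eqref{eq:profile}. So \eqref{eq:upper} is an equality for such $S$.

\emph{Step 6: conclusion.} Put
\[
g'(S)=g(S)-\sum_{t\in S}(ws_t-w-u).
\]
The chain rule gives
\[
g(S)=H(U_S\cm T^+)+H(X_1\cm T^+,U_S)-\sigma_\emptyset.
\]
By \eqref{eq:US}, \eqref{eq:upper} and Step~5, we have
$g'(S)\le h(\omega(S))$, with equality on intervals.

The function $g'$ is submodular. Every letter occurs at least twice in
$\omega$, so
\[
g'([\ell]\setminus\{t\})\le h([m])=g'([\ell]).
\]
Thus $g'$ is nondecreasing, and is a polymatroid. If $\omega_a=\omega_b$,
then $g'(\{a,b\})\le g'(\{a\})=g'(\{b\})$, so the elements $a$ and $b$
determine each other. Hence $g'(S)$ depends only on $\omega(S)$. Every
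non-empty subset of $[m]$ is the image of an interval, namely its block.
It follows that $g'(S)=h(\omega(S))$ for all $S$.

In particular $g'$ equals its tight part. As $g-g'$ is modular,
$g^{\rm ti}=g'$. Since $\omega_t=t$ for $t\le m$, we get $\pi(H)=h$.
\hfill$\blacksquare$

\subsection{Completion of the proof}
If $H\in\mathcal{P}$ is almost entropic, then $\pi(H)\in\Ent{m}$ by
Fact~2. So $\Xi h\in\Av$ implies $h\in\Ent{m}$ by Lemma~\ref{lem:main}.
With \eqref{eq:ach}, this proves (a).

For (b), choose a rational left inverse $\Pi$ of $\Xi$, and let $f$ denote
the profile of $H\in\mathcal{P}$. By Lemma~\ref{lem:main}, the linear form
$\psi(\Pi f)-\psi(\pi(H))$ vanishes on the part of $\mathcal{P}$ where
$f-\Xi\Pi f=0$. As $\mathcal{P}$ is a rational polyhedral cone, Farkas'
lemma provides a rational linear form $c$ such that
\[
\tilde\psi(f)\triangleq\psi(\Pi f)+c(f-\Xi\Pi f)\ge\psi(\pi(H))
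\]
on all of $\mathcal{P}$. Such a $c$ can be found by linear programming.

Suppose that $\psi\ge0$ on $\Ent{m}$. For $f\in\Av$, choose an almost
entropic $H\in\mathcal{P}$ with profile $f$. Then
$\tilde\psi(f)\ge\psi(\pi(H))\ge0$. The converse follows from
\eqref{eq:ach} and $\tilde\psi\circ\Xi=\psi$.

The linear versions of Facts 1 and 2 give (a) and (b) for $\Lin{m}$ and
$\Avq$ by the same argument. \hfill$\blacksquare$

\emph{Proof of Corollary~\ref{cor}.} Linear preimages of semialgebraic
sets are semialgebraic, so the first claim follows from (a) and
\cite{RS26,C26b}. The second follows from (b) and \cite[Thm.~2]{C26a},
which gives undecidability for a fixed number of variables.

For the last claim, note that the concave members of $\Avs$ form a
polyhedral cone. If this cone were contained in $\Av$, then by (a) and (c)
its preimage under $\Xi$, for $m=4$, would be $\Ent{4}$. That contradicts
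\cite{M07}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:two}}
The cone $\Avs$ is rational polyhedral and $\hat f$ depends continuously
on $f$, so we may assume that $f$ is rational. The function $f$ is
nondecreasing and submodular on the grid. Its increments in $x$ are at
most $a=f(1,0)$, and its increments in $y$ are at most $b=f(0,1)$. Put
\[
f^*(\alpha,\beta)=\max_{(x,y)}\bigl(f(x,y)-\alpha x-\beta y\bigr).
\]
Then
\begin{equation}\label{eq:env}
\hat f(x,y)=\min_{\substack{0\le\alpha\le a\\0\le\beta\le b}}
\bigl(f^*(\alpha,\beta)+\alpha x+\beta y\bigr).
\end{equation}
To justify the restricted range, let $\varphi$ be an affine majorant of
$f$. If its slope in $x$ is negative, replace it by $\varphi(n_1,y)$. If
that slope exceeds $a$, replace it by $\varphi(0,y)+ax$. In either case we
get a majorant that is no larger on the grid. The same applies to $y$.

Each minimum in \eqref{eq:env} is a rational linear program. After scaling
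$f$, we may assume that $f$ is integer-valued and that each minimum is
attained at an integer pair.

We claim that $f^*$ is submodular. Let $\alpha\ge\alpha'$ and
$\beta\ge\beta'$. Let $(x,y)$ and $(x',y')$ attain $f^*(\alpha,\beta)$ and
$f^*(\alpha',\beta')$. Consider the points
\[
(x\wedge x',\,y\vee y')\quad\text{and}\quad(x\vee x',\,y\wedge y').
\]
The original two points are either these two, or their meet and join. So
the sum of the values of $f$ is at least as large at the new points. Also
\begin{align*}
\alpha(x\wedge x')+\alpha'(x\vee x')&\le\alpha x+\alpha'x',\\
\beta'(y\vee y')+\beta(y\wedge y')&\le\beta y+\beta'y'.
\end{align*}
Using the first new point for $(\alpha,\beta')$ and the second for
$(\alpha',\beta)$ gives
\[
f^*(\alpha,\beta')+f^*(\alpha',\beta)\ge
f^*(\alpha,\beta)+f^*(\alpha',\beta'),
\]
as claimed.

Hence $g(i,j)=f^*(a-i,b-j)$ is an integer-valued, nondecreasing,
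submodular function on $\{0,\ldots,a\}\times\{0,\ldots,b\}$, with
$g(0,0)=0$. Put $c(i,j)=g(a,b)-g(i,j)$ on this rectangle, and $c(i,j)=0$
when $i=a+1$ or $j=b+1$. For each $(i,j)\in[a+1]\times[b+1]$, take
\[
c(i-1,j-1)-c(i,j-1)-c(i-1,j)+c(i,j)
\]
independent uniform symbols, and give them the label $(i,j)$. These
numbers are nonnegative by the properties of $g$. By telescoping, exactly
$g(i,j)$ symbols have first label at most $i$ or second label at most $j$.

Give each variable of the first class $a$ linear combinations, the $i$-th
of which involves the symbols with first label at most $i$. Give each
variable of the second class $b$ combinations, using the second label in
the same way. Choose all coefficients generically in a large extension
field of $\GF(q)$.

Consider the matrix of $x$ variables of the first class and $y$ of the
second. By genericity and K\"onig's theorem, its rank is the least number
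of rows and columns covering all nonzero entries \cite{E67}. Given a
cover, let $i$ and $j$ be the largest indices of uncovered rows in the two
classes, or $0$ if there are none. The cover has at least
\[
g(i,j)+(a-i)x+(b-j)y
\]
members, and for every $(i,j)$ there is a cover of this size. By
\eqref{eq:env}, the rank is $\hat f(x,y)$. Viewing the code over $\GF(q)$
multiplies all ranks by the degree of the extension, so $\hat f\in\Avq$.
\hfill$\blacksquare$

\section{Discussion}
Averaged regions were proposed in \cite{CHJW09} as a way around the
difficulty of $\Ent{n}$, which is tied to the capacity of general networks
\cite{CG08}. Theorem~\ref{thm:three} shows that a description of the
three-class regions for all sizes would describe every $\Ent{m}$, and
likewise for linear codes. Finer averages are no easier. If a permutation
group preserves three classes of the required sizes, then the
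class-symmetric vectors form a linear section of its averaged region, and
so that region again has $\Ent{m}$ as a section. Particular symmetric
networks may still be easy, since their capacity can depend on only a
small part of the region.

Theorem~\ref{thm:two} identifies such a part for two classes. It also
shows that the non-entropic two-class examples of \cite{CY16} cannot be
concave. Furthermore, $\hat f\ge f$ with equality on the boundary of the
grid. So a valid two-class inequality $\psi\ge0$ whose coefficients are
nonpositive at all interior grid points is Shannon-type, because
$\psi(f)\ge\psi(\hat f)\ge0$ for every $f\in\Avs$.

Two questions remain. Our class sizes are doubly exponential in $m$, and
the results say nothing about small three-class regions. Also, the
threshold between two and three classes is established here only for
concave functions. We do not know whether the full two-class regions
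contain every $\Ent{m}$ as a section. By Theorem~\ref{thm:two}, for
$m\ge4$ such a section would have to contain non-concave functions.

\end{document}
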